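\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ball}[1]{\mathbb{B}_{#1}}
\setlist[enumerate]{label=\textnormal{(\alph*)},leftmargin=2.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Near-linear convergence without an objective:\\long steps for monotone equations up to order five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy~\cite{DD} used convexity to give a short proof that occasional Polyak steps make gradient descent converge nearly linearly under fourth-order growth. We ask whether the objective function is needed at all. For a smooth monotone map with $\norm{F(x)}\ge m_0\norm{x-x_\star}^q$, the answer depends on the order $q$. For $q=3$, an adaptive rule with no parameter beyond the base stepsize reaches distance $\varepsilon$ from any initial point in $O(\log^2(1/\varepsilon))$ evaluations. For $q=5$, a predetermined schedule does so locally in $O(\log^3(1/\varepsilon))$ evaluations, by moving from distance $r$ out to distance about $\sqrt r$ and back. For cocoercive maps both methods only change the stepsize, and we prove three lower bounds that hold for all stepsizes. The squared logarithm is necessary for $q=3$, the excursions are necessary for $q=5$, and for $q=7$ no polylogarithmic rate is possible with excursions bounded by a positive power of $r$.
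\end{abstract}

\section{Introduction}

Davis, Drusvyatskiy, and Jiang~\cite{DDJ} discovered that a singular Hessian need not slow gradient descent by much. Under fourth-order growth, short steps bring the iterate close to a manifold called the \emph{ravine}, and a long Polyak step then removes a fixed fraction of the distance to the solution. The note~\cite{DD} treats convex objectives by a direct argument and decides when to take the long step by a simple test. Convexity enters in three ways. It prevents the distance from increasing, it removes the coupling that would bend the ravine at second order, and it supplies the aiming inequality $\ip{\nabla f(x)}{x-x_\star}\ge f(x)-f_\star$.

Since convexity of $f$ is monotonicity of $\nabla f$, that proof raises a question.
\begin{quote}
\emph{Do long steps give near-linear convergence at a degenerate zero of a monotone map that is not a gradient? If so, up to what order of degeneracy?}
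\end{quote}
Such maps include convex--concave saddle operators and the residuals $I-T$ of nonexpansive iterations. With the solution at the origin, fourth-order growth becomes the error bound $\norm{F(x)}\ge m_0\norm{x}^3$.

Only the first of the three uses of convexity carries over directly. The map $F(v,u)=(v+u^2,u^3)$ is cocoercive near the origin, yet its ravine is the parabola $v=-u^2$, which~\cite[Lemma~3.1]{DD} rules out for convex gradients. There is no function value from which to build a Polyak step. Most seriously, a monotone map can rotate, and a step along a rotation makes no progress. For example, the planar field $F(u)=(i|u|^2+|u|^4)u$ satisfies the cubic error bound and $\ip{F(u)}{u}\ge\frac12|F(u)|^2$ on the unit disc, but no step along $F(u)$ reduces $|u|^2$ by more than $|u|^6$.

The last field is not monotone, and this is no accident. A monotone map that vanishes to a single order greater than one must aim at its zero (Lemma~\ref{lem:aim}). Monotonicity also forbids order two. Under a cubic error bound, rotation can therefore dominate only in the nonsingular part of the Jacobian, where short steps damp it. This leads to the complexity $O(\log^2(1/\varepsilon))$, which we show is optimal.

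At higher orders, a flat variable can make a cubic variable rotate. The model, for $q=2a-1$, is
\[
F(y,z)\approx\bigl((|y|^2+iz^a)\,y,\ z^q\bigr),\qquad (y,z)\in\CC\times\R .
\]
When $z\approx r$, rotation prevents us from quickly reducing $|y|$ below $r^{a/2}$. A step long enough to move $z$ has size $r^{1-q}$, and it throws $y$ out to distance $r^{(7-q)/4}$. This excursion is $\sqrt r$ for $q=5$ and of constant size for $q=7$. Theorem~\ref{thm:lower} makes the obstruction rigorous. Theorem~\ref{thm:quintic} shows that for $q=5$ one can always return from the excursion with a net gain. Thus three is the last odd order at which near-linear convergence is always compatible with nonincreasing distance, and five is the last at which it is always compatible with polynomially small excursions.

\paragraph{Related work.}
Under an error bound of order $q$, Borwein, Li, and Tam~\cite{BLT} proved the rate $O(k^{-1/(2q-2)})$ for averaged iterations. The rates for Halpern iterations under related growth conditions are also polynomial~\cite{PR,BGBS}. Without an error bound, the residual rate $O(1/k)$ is optimal even if higher derivatives are available~\cite{JR}. Faster methods for degenerate problems use Jacobians or matrix updates~\cite{DK,LW}, or cutting planes whose cost grows with the dimension~\cite{HKS}. We know of no earlier polylogarithmic guarantee for degenerate monotone equations that comes from stepsizes alone.

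The closest algorithm is the line search of Giselsson, F\"alt, and Boyd~\cite{GFB}. It takes long steps along the fixed-point residual and may be activated when consecutive steps align, much like our test. It requires the residual to decrease, which our long steps do not, and its linear rate is proved for contractions. Alternating short and long steps goes back to the ravine method~\cite{GT} and also appears in projective integration~\cite{GK}. The scaling $\norm{F}^{-2/3}$ is that of rescaled gradient descent~\cite{WMW}, and our nested schedule follows the pattern of~\cite{KMSSVY}. The contraction of the projected residual is taken from~\cite{DD}.

\section{Setup, algorithm, and main theorems}

A map $F$ is \emph{monotone} if $\ip{F(x)-F(x')}{x-x'}\ge0$ for all $x,x'$. It is \emph{$\beta$-cocoercive}, with $\beta>0$, if this inner product is at least $\beta\norm{F(x)-F(x')}^2$. We write $\ball{r}$ for the closed ball of radius $r$ about the origin.

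\begin{assumption}[Error bound of order $q$]\label{ass:main}
The map $F:\R^d\to\R^d$ is monotone and $L$-Lipschitz, with $F(0)=0$. For some $m_0,\rho_0>0$, it is $C^q$ on a neighborhood of $\ball{\rho_0}$ and satisfies
\[
\norm{F(x)}\ge m_0\norm{x}^q\qquad\text{for all }x\in\ball{\rho_0}.
\]
\end{assumption}

The \emph{base step} $T$ is either of the following:
\[
\begin{aligned}
T(x)&=x-\eta F(x), &&\text{if $F$ is $\beta$-cocoercive and $0<\eta<2\beta$;}\\
T(x)&=x-\eta F(x-\eta F(x)), &&\text{if $0<\eta<1/L$.}
\end{aligned}
\]
The second is the extragradient step~\cite{Kor}. The first covers every averaged map $T$, on taking $F=I-T$ and $\eta=1$. With the first choice, both of our methods have the form
\begin{equation}\label{eq:forward}
x_{k+1}=x_k-\eta_kF(x_k).
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive long steps}\label{alg:main}
\begin{algorithmic}[1]
\Require initial point $x_0$, base step $T$
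\For{$k=0,1,2,\dots$}
  \State $g_k\gets\norm{F(x_k)}$
  \If{$0<g_k<1$ and $\norm{F(Tx_k)-F(x_k)}\le g_k^{7/6}$}
    \State $\tau_k\gets\min\{1,\ \log(1/g_k)/\sqrt{k+1}\}$
    \State $x_{k+1}\gets Tx_k-\tau_k\,g_k^{-2/3}F(x_k)$ \Comment{long step}
  \Else
    \State $x_{k+1}\gets Tx_k$ \Comment{short step}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

An iteration of Algorithm~\ref{alg:main} uses at most three evaluations of $F$. The factor $\tau_k$ replaces a tuned constant: it shrinks whenever the observed progress falls behind a near-linear rate.

\begin{theorem}[Order three]\label{thm:cubic}
Let Assumption~\ref{ass:main} hold with $q=3$. There is a constant $C$ such that, for every $x_0\in\R^d$ and $\varepsilon\in(0,\frac12]$, Algorithm~\ref{alg:main} satisfies
\[
\norm{x_k}\le\varepsilon\qquad\text{for all }k\ge C\bigl(\norm{x_0}^2+\log^2(1/\varepsilon)\bigr).
\]
The constant depends only on $m_0,\rho_0,L,\eta$ (and $\beta$ if used), the smallest nonzero singular value of $DF(0)$, and the operator norms of the first three derivatives of $F$ on $\ball{\rho_0}$.
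\end{theorem}

For $F=\nabla f$, the theorem requires neither the threshold $\tau_\star$ of~\cite{DD} nor the optimal value, whose removal costs a third logarithm in~\cite[Remark~2.3]{DD}.

\begin{theorem}[Order five]\label{thm:quintic}
Let Assumption~\ref{ass:main} hold with $q=5$. There are $C,c,\rho>0$ with the following property. For every $r\in(0,\rho]$, a fixed sequence of at most $C\log^2(1/r)$ steps, each either $x\mapsto Tx$ or $x\mapsto x-hF(x)$ with $h>0$, maps all of $\ball{r}$ into $\ball{r/2}$ and keeps the iterates in $\ball{C\sqrt r}$. Consequently, one predetermined schedule gives
\[
\norm{x_k}\le C\exp(-c\,k^{1/3})\qquad\text{for all }x_0\in\ball{\rho}\text{ and all }k.
\]
\end{theorem}

Unlike Algorithm~\ref{alg:main}, this schedule depends on constants of $F$. In the next theorem the stepsizes are arbitrary real numbers, which may be chosen with full knowledge of $F$ and $x_0$.

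\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the iteration~\eqref{eq:forward}.
\begin{enumerate}
\item There is an analytic cocoercive map on $\R^4$ satisfying Assumption~\ref{ass:main} with $q=3$ such that, from every $x_0$ outside the union of two planes, any choice of stepsizes needs $\Omega(\log^2(1/\varepsilon))$ steps to reach $\ball{\varepsilon}$ as $\varepsilon\to0$.
\item For every odd $q\ge5$ there are $c>0$ and a cocoercive map on $\R^3$, polynomial on $\ball{1}$ and satisfying Assumption~\ref{ass:main}, with the following property. For every small $r>0$ there is a point $x_0$ with $r\le\norm{x_0}\le1.1r$ such that, if $x_0,\dots,x_n\in\ball{R}$ with $R\le1$ and $\norm{x_n}\le\norm{x_0}/2$, then
\begin{equation}\label{eq:tradeoff}
n^{5/4}R\ \ge\ c\,r^{(7-q)/4}.
\end{equation}
\end{enumerate}
\end{theorem}

For $q=5$, inequality~\eqref{eq:tradeoff} shows that the radius $\sqrt r$ in Theorem~\ref{thm:quintic} is optimal up to logarithms. It also shows that a rule that never increases the distance needs $\Omega(r^{-2/5})$ steps to halve it. For $q=7$, staying within radius $r^\delta$ costs $\Omega(r^{-4\delta/5})$ steps. For $q\ge9$, merely staying in the unit ball costs polynomially many steps. These bounds concern~\eqref{eq:forward} and not general first-order methods. We do not know whether the third logarithm in Theorem~\ref{thm:quintic} is necessary.

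Uniqueness of the zero is no restriction in the upper bounds; see Remark~\ref{rem:set}.

\section{Local estimates}\label{sec:local}

We use three standard facts~\cite{BC}. A continuous monotone map on a Euclidean space has a closed convex zero set. Its resolvents are everywhere defined and firmly nonexpansive. A nonexpansive map on a subset extends to the whole space.

We also use the identity behind the rigidity of infinitesimal isometries:
\begin{equation}\label{eq:braid}
\begin{gathered}
\text{a trilinear form that is symmetric in its first two arguments}\\
\text{and antisymmetric in its last two is zero.}
\end{gathered}
\end{equation}
Indeed, a cyclic shift of the arguments changes its sign, and three shifts return the original form.

\begin{lemma}[Flat monotone maps]\label{lem:aim}
Let $\Psi$ be a continuous monotone map defined near the origin of a Euclidean space.
\begin{enumerate}
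\item Suppose $m\norm{u}^p\le\norm{\Psi(u)}\le M\norm{u}^p$ on a ball about the origin, where $m>0$ and $p>1$. Then there are $\kappa,\tau_0\in(0,1)$, depending only on $m,M,p$, such that on this ball $\ip{\Psi(u)}{u}\ge2\kappa\norm{u}^{p+1}$ and
\[
\norm{u-\tau s^{1-p}\Psi(u)}\le(1-\kappa\tau)s\qquad\text{whenever }\norm{u}\le s\text{ and }0<\tau\le\tau_0 .
\]
\item Suppose $\Psi$ is monotone on the whole space and vanishes on a subspace $\mathsf Z$. Then $\Psi(u+z)=\Psi(u)\in\mathsf Z^\perp$ for all $u$ and all $z\in\mathsf Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $u\ne0$ and $t\in(0,1]$, compare $u$ with $w:=t\norm{u}\Psi(u)/\norm{\Psi(u)}$. Monotonicity gives
\[
\ip{\Psi(u)}{u}\ge\ip{\Psi(u)}{w}+\ip{\Psi(w)}{u-w}\ge(mt-2Mt^p)\norm{u}^{p+1}.
\]
The choice $t^{p-1}=m/(4M)$ proves the first claim. Now put $\xi:=\norm{u}/s\le1$. If $\tau M^2\le2\kappa$, then
\[
\norm{u-\tau s^{1-p}\Psi(u)}^2\le s^2(\xi^2-4\kappa\tau\xi^{p+1}+\tau^2M^2\xi^{2p})\le s^2(\xi^2-2\kappa\tau\xi^{p+1}).
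\]
If also $\kappa\tau(p+1)\le1$, the right side increases with $\xi\in[0,1]$, so it is at most $s^2(1-2\kappa\tau)$.

(b) Since $\ip{\Psi(u)}{u-z}\ge0$ for all $z\in\mathsf Z$, we have $\Psi(u)\perp\mathsf Z$. Hence $\ip{\Psi(u+z)-\Psi(w)}{u-w}\ge0$ for every $w$. Let $w$ approach $u$ from an arbitrary direction to conclude.
\end{proof}

\begin{remark}[Nonisolated zeros]\label{rem:set}
Suppose $F$ is $C^q$ near its zero set $S$, and each point of $S$ has a neighborhood on which $\norm{F}\ge m\,\mathrm{dist}(\cdot,S)^q$ for some $m>0$. Then $S$ is affine. Otherwise, take $w\in\operatorname{aff}S\setminus S$ and let $\bar x$ be its projection onto $S$. The point $\bar x$ is a limit of relative interior points of $S$, so the derivatives of $F|_{\operatorname{aff}S}$ up to order $q$ vanish there. Thus $F(\bar x+t(w-\bar x))=o(t^q)$, contradicting the error bound. After a translation, $S$ is a subspace. By Lemma~\ref{lem:aim}(b), our methods leave the $S$-component fixed, and Theorems~\ref{thm:cubic} and~\ref{thm:quintic} apply to $F|_{S^\perp}$.
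\end{remark}

For the rest of this section, Assumption~\ref{ass:main} holds with $q\in\{3,5\}$. Set $A:=DF(0)$. Since $A+A^\top\succeq0$, the matrices $A$ and $A^\top$ have the same null space $\mathsf Q$. The range of $A$ is therefore $\mathsf P:=\mathsf Q^\perp$, and $A$ is invertible on $\mathsf P$. Let $P$ and $Q$ be the orthogonal projections onto these spaces, either of which may be trivial.

\begin{lemma}[Base step]\label{lem:base}
There is $c_0>0$ such that, for all $x$,
\begin{equation}\label{eq:fejer}
\norm{Tx}^2\le\norm{x}^2-c_0\norm{F(x)}^2,\qquad\norm{Tx-x}\le2\eta\norm{F(x)}.
\end{equation}
The matrix $B:=DT(0)$ is the identity on $\mathsf Q$ and maps $\mathsf P$ to itself with norm $\lambda<1$. Near the origin,
\begin{align}
F(Tx)&=BF(x)+O(\norm{x}\norm{F(x)}),\label{eq:residual}\\
Q(Tx-x)&=-\eta\,QF(x)+O(\norm{x}\norm{F(x)}).\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
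For the forward step, take $c_0=\eta(2\beta-\eta)$. For the extragradient step, put $w:=x-\eta F(x)$ and expand:
\[
\norm{Tx}^2=\norm{x}^2-2\eta\ip{F(w)}{w}-\eta^2\norm{F(x)}^2+\eta^2\norm{F(w)-F(x)}^2 .
\]
Since $\norm{F(w)-F(x)}\le\eta L\norm{F(x)}$, both bounds in~\eqref{eq:fejer} follow, with $c_0=\eta^2(1-\eta^2L^2)$.

We have $Tx-x=-\eta DF(x)+O(\norm{x}\norm{F(x)})$, where in this proof only $D$ denotes the matrix $I$ for the forward step and $I-\eta A$ for the extragradient step. Thus $B=I-\eta AD$, and $QA=0$ gives~\eqref{eq:drift}. Substituting into $F(Tx)=F(x)+A(Tx-x)+O(\norm{x}\norm{Tx-x})$ gives~\eqref{eq:residual}. Finally, linearizing~\eqref{eq:fejer} at the origin yields $\norm{Bv}^2\le\norm{v}^2-c_0\norm{Av}^2$, so $\lambda<1$.
\end{proof}

Put $\lambda_1:=(1+\lambda)/2$. We now perform a Lyapunov--Schmidt reduction. The implicit function theorem gives a $C^q$ map $\chi$, defined near the origin of $\mathsf Q$, with
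\[
Q\chi(u)=u,\qquad PF(\chi(u))=0,\qquad\chi(u)=u+O(\norm{u}^2).
\]
Its image is the ravine. Define the \emph{reduced map} $\Phi(u):=F(\chi(u))\in\mathsf Q$.

\begin{lemma}[Reduced map]\label{lem:reduced}
Near the origin, $\Phi$ is monotone and $m_0\norm{u}^q\le\norm{\Phi(u)}=O(\norm{u}^3)$. For small $x$ and $u=Qx$,
\begin{equation}\label{eq:ravine}
\norm{x-\chi(u)}=O(\norm{PF(x)}),\qquad\norm{QF(x)-\Phi(u)}=O(\norm{x}\norm{PF(x)}).
\end{equation}
\end{lemma}

\begin{proof}
Because $\Phi$ takes values in $\mathsf Q$,
\[
\ip{\Phi(u)-\Phi(u')}{u-u'}=\ip{F(\chi(u))-F(\chi(u'))}{\chi(u)-\chi(u')}\ge0 .
\]
The lower bound follows from $\norm{\chi(u)}\ge\norm{u}$. We have $D\Phi(0)=0$, so for each $w\in\mathsf Q$ the nonnegative function $u\mapsto\ip{D\Phi(u)w}{w}$ has a critical point at the origin. Hence the form $\ip{D^2\Phi(0)[u,w]}{w'}$ is antisymmetric in $w,w'$. It vanishes by~\eqref{eq:braid}, which gives the upper bound. Finally, $x-\chi(u)\in\mathsf P$ and
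\[
F(x)-\Phi(u)=\bigl(A+O(\norm{x})\bigr)(x-\chi(u)).
\]
Applying $P$ and then $Q$ proves~\eqref{eq:ravine}.
\end{proof}

For $q=3$, Lemma~\ref{lem:aim}(a) applies directly to $\Phi$. For $q=5$, we split $\Phi$ into two maps to which it applies.

\begin{lemma}[Splitting at order five]\label{lem:split}
Let $q=5$. There are an orthogonal decomposition $\mathsf Q=\mathsf Y\oplus\mathsf Z$, with projections $Y$ and $Z$, and monotone maps $\Psi_3$ and $\Psi_5$ near the origins of $\mathsf Y$ and $\mathsf Z$, such that $\norm{\Psi_3(y)}=\Theta(\norm{y}^3)$, $\norm{\Psi_5(z)}=\Theta(\norm{z}^5)$, and for small $u=y+z$,
\begin{align}
Y\Phi(u)&=\Psi_3(y)+O(\norm{y}\norm{u}^3+\norm{u}^5),\label{eq:Y}\\
Z\Phi(u)&=\Psi_5(z)+O(\norm{y}^3\norm{u}+\norm{y}\norm{u}^4).\label{eq:Z}
\end{align}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_3+\Phi_4+E$, where $\Phi_j$ is a homogeneous polynomial map of degree $j$, $E(u)=O(\norm{u}^5)$, and $DE(u)=O(\norm{u}^4)$. The map $\Phi_3=\lim_{t\downarrow0}t^{-3}\Phi(t\,\cdot)$ is monotone on $\mathsf Q$. Its zero set $\mathsf Z$ is convex and invariant under real scalings, so it is a subspace. Let $\mathsf Y$ be its orthogonal complement in $\mathsf Q$. By Lemma~\ref{lem:aim}(b), $\Phi_3(y+z)=\Phi_3(y)\in\mathsf Y$. The map $\Psi_3:=\Phi_3|_{\mathsf Y}$ vanishes only at the origin, so $\norm{\Psi_3(y)}=\Theta(\norm{y}^3)$.

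For $w\in\mathsf Z$ we have
\[
0\le\ip{D\Phi(u)w}{w}=\ip{D\Phi_4(u)w}{w}+O(\norm{u}^4).
\]
The leading term is a cubic form in $u$, so it vanishes identically. Differentiating and applying~\eqref{eq:braid} on $\mathsf Z$ gives $ZD^2\Phi_4(u)[w,w']=0$ for all $u\in\mathsf Q$ and $w,w'\in\mathsf Z$. Thus $Z\Phi_4(y+z)$ is affine in $z$, and by homogeneity it is $O(\norm{y}^3\norm{u})$. Set $\Psi_5(z):=Z\Phi(z)=ZE(z)$. This map is monotone and $O(\norm{z}^5)$, and~\eqref{eq:Z} follows from $E(u)-E(z)=O(\norm{y}\norm{u}^4)$.

Next fix $y\in\mathsf Y$ and $z\in\mathsf Z$, and put $u_t:=t^{3/2}y+tz$. As $t\downarrow0$, we have $Y\Phi(u_t)=t^4Y\Phi_4(z)+O(t^{9/2})$ and $Z\Phi(u_t)=O(t^5)$. Therefore
\[
0\le\ip{\Phi(u_t)}{u_t}=t^{11/2}\ip{\Phi_4(z)}{y}+O(t^6).
\]
Since $y$ is arbitrary, $Y\Phi_4(z)=0$. Hence $Y\Phi_4(u)=O(\norm{y}\norm{u}^3)$, proving~\eqref{eq:Y}.

It remains to bound $\Psi_5$ from below. Fix a large constant $K$ and let $z\neq0$ be small. On the sphere $\norm{y}=K\norm{z}^{3/2}$, Lemma~\ref{lem:aim}(a) and~\eqref{eq:Y} give
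\[
\ip{Y\Phi(y+z)}{y}\ge2\kappa\norm{y}^4-O(\norm{y}^2\norm{z}^3+\norm{y}\norm{z}^5)>0 .
\]
By Brouwer's theorem, $Y\Phi(y+z)=0$ for some $y$ inside this sphere (take $y=0$ if $\mathsf Y$ is trivial). At that point~\eqref{eq:Z} yields $m_0\norm{z}^5\le\norm{\Phi(y+z)}\le\norm{\Psi_5(z)}+O(\norm{z}^{11/2})$.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
The origin is a fixed point of the algorithm, so we need only consider nonzero iterates. Put $\ell_k:=\log(1/\norm{x_k})$. Write $x_{k+1}=Tx_k-h_kF(x_k)$, with $h_k=0$ for a short step. By~\eqref{eq:fejer},
\begin{equation}\label{eq:master}
\norm{x_{k+1}}^2\le\norm{x_k}^2-2h_k\ip{F(x_k)}{x_k}-(c_0-4\eta h_k-h_k^2)\,g_k^2 .
\end{equation}
Choose $\rho\le\rho_0$ small enough for the local estimates below, and so that $x_k\in\ball{\rho}$ implies
\begin{equation}\label{eq:logs}
\ell_k\ge1,\qquad\ell_k/2\le\log(1/g_k)\le4\ell_k .
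\end{equation}
In this ball $\norm{x_k}=O(g_k^{1/3})$, so~\eqref{eq:residual} becomes
\begin{equation}\label{eq:test}
F(Tx_k)-F(x_k)=-(I-B)PF(x_k)+O(g_k^{4/3}).
\end{equation}

\smallskip
\noindent\emph{Step 1: long steps near the solution.}
Suppose step $k$ is long and $r:=\norm{x_k}\le\rho$. Since $I-B$ is invertible on $\mathsf P$, the test and~\eqref{eq:test} give $\norm{PF(x_k)}=O(g_k^{7/6})$. With $u=Qx_k$, estimate~\eqref{eq:ravine} and $g_k\le Lr$ imply
\[
F(x_k)=\Phi(u)+O(g_k^{7/6}),\qquad x_k=u+O(r^{7/6}).
\]
Hence $\norm{u}=\Theta(r)$ and $g_k=\Theta(r^3)$. Lemma~\ref{lem:aim}(a), applied to $\Phi$, now gives $\ip{F(x_k)}{x_k}=\Omega(r^4)$. Since $h_k=\Theta(\tau_kr^{-2})$, inequality~\eqref{eq:master} yields $\norm{x_{k+1}}^2\le(1-4c_1\tau_k+O(\tau_k^2))r^2$ for some $c_1>0$. There are thus constants $C_0$ and $\bar\tau\in(0,1]$ such that
\begin{equation}\label{eq:gain}
\ell_{k+1}\ge\ell_k-C_0\quad\text{always},\qquad\ell_{k+1}\ge\ell_k+c_1\tau_k\quad\text{if }\tau_k\le\bar\tau .
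\end{equation}

\smallskip
\noindent\emph{Step 2: runs of short steps.}
Suppose step $k$ is short and $x_k\in\ball{\rho}$. Since $\norm{I-B}\le2$, the failed test and~\eqref{eq:test} give $\norm{PF(x_k)}\ge g_k^{7/6}/4$. The error term in~\eqref{eq:test} is then negligible compared with $\norm{PF(x_k)}$, so $\norm{PF(x_{k+1})}\le\lambda_1\norm{PF(x_k)}$. If steps $j,\dots,k$ are all short and $x_j\in\ball{\rho}$, we obtain $g_k^{7/6}/4\le\lambda_1^{k-j}$. By~\eqref{eq:logs}, there is $C_1\ge1$ with
\begin{equation}\label{eq:run}
k-j+1\le C_1\ell_k .
\end{equation}

\smallskip
\noindent\emph{Step 3: entering the ball.}
We first show that $\norm{F(x)}\ge m_0\rho^3/256$ whenever $\norm{x}\ge\rho$. Put $p:=\rho x/\norm{x}$ and $\gamma:=m_0\rho^2/64$, and let $w$ solve $F(w)=\gamma(p-w)$. Firm nonexpansiveness of the resolvent gives $\norm{w}^2+\norm{p-w}^2\le\rho^2$. Hence $m_0\norm{w}^3\le\gamma\rho$, that is, $\norm{w}\le\rho/4$. The claim follows from
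\[
2\norm{x}\norm{F(x)}\ge\ip{F(x)}{x-w}\ge\gamma\ip{p-w}{x-w}\ge\gamma\rho\norm{x}/2 .
\]
Consequently $h_k=O((k+1)^{-1/2})$ when $x_k\notin\ball{\rho}$. By~\eqref{eq:master}, there is a constant $k_0$ such that every such step with $k\ge k_0$ reduces $\norm{x_k}^2$ by a fixed positive amount.

Put $b:=\bar\tau/4$. For $x_k\in\ball{\rho}$, call $k$ \emph{safe} if $\ell_k\le b\sqrt{k+1}$. At a safe long step,~\eqref{eq:logs} gives
\begin{equation}\label{eq:tau}
\frac{\ell_k}{2\sqrt{k+1}}\le\tau_k\le\bar\tau .
\end{equation}
Safe steps therefore never increase the distance. After an unsafe step, $\ell_{k+1}\ge b\sqrt{k+1}-C_0$. Enlarging $k_0$, we conclude that no step with $k\ge k_0$ leaves $\ball{\rho}$. Each of the first $k_0$ steps increases the distance by at most $h_kg_k\le1$. Hence $x_k\in\ball{\rho}$ for all $k\ge k_1$, where $k_1=O(1+\norm{x_0}^2)$.

\smallskip
\noindent\emph{Step 4: the rate.}
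Fix $n>k_1$, and let $j\in[k_1,n]$ be the smallest index such that every $k\in[j,n)$ is safe. Then $\ell_k$ is nondecreasing on $[j,n]$. Cut $[j,n)$ after each long step. By~\eqref{eq:run}, a block ending with a long step $k$ has length at most $2C_1\ell_k$. By~\eqref{eq:gain} and~\eqref{eq:tau}, it increases $\ell$ by at least $c_1\ell_k/(2\sqrt n)$. The remaining run of short steps has length at most $C_1\ell_n$. With $c_2:=c_1/(4C_1)$, we get $\ell_n\ge\ell_j+c_2(n-j-C_1\ell_n)/\sqrt n$, and so
\[
(1+c_2C_1)\,\ell_n\ge\ell_j+c_2(\sqrt n-\sqrt j).
\]
Either $j=k_1$, or step $j-1$ is unsafe and $\ell_j\ge b\sqrt j-C_0$. In both cases the right side is at least $\min\{b,c_2\}\sqrt n-c_2\sqrt{k_1}-C_0$. This proves the bound. All constants used, including those from the implicit function theorem, depend only on the quantities listed in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quintic}]
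We will choose a large constant $K$, then a small constant $\theta$, and finally take $r$ sufficiently small. Let $\kappa,\tau_0$ be valid in Lemma~\ref{lem:aim}(a) for both $\Psi_3$ and $\Psi_5$. Take $N=O(\log(1/r))$ with $L\lambda_1^N\le r^6$. Call $x$ \emph{settled} if
\[
\norm{x}\le r^{1/3}\qquad\text{and}\qquad\norm{PF(x)}\le\norm{QF(x)}+r^6 .
\]
Throughout, write $u=Qx=y+z$. For settled $x$, estimate~\eqref{eq:ravine} gives
\begin{equation}\label{eq:settled}
\norm{F(x)}=O(\norm{\Phi(u)}+r^6),\qquad\norm{x}\le\norm{u}+O(\norm{u}^2+r^6).
\end{equation}

\smallskip
\noindent\emph{Step 1: settling.}
We claim that if $\delta:=\norm{x}\le r^{1/3}$, then $T^Nx$ is settled and $QT^Nx=Qx+O(\delta^2)$. All points $T^ix$ lie in $\ball{\delta}$. Put $p_i:=\norm{PF(T^ix)}$ and $n_i:=\norm{QF(T^ix)}$. By~\eqref{eq:residual},
\[
p_{i+1}-n_{i+1}\le(\lambda+O(\delta))p_i-(1-O(\delta))n_i\le\lambda_1(p_i-n_i).
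\]
Thus $p_i\le n_i+L\delta\lambda_1^i$, and $T^Nx$ is settled. Lemma~\ref{lem:reduced} gives $n_i=O(\delta^3+\delta p_i)$, and hence $n_i=O(\delta^3+\delta^2\lambda_1^i)$. By~\eqref{eq:drift}, the same bound holds for $\norm{Q(T^{i+1}x-T^ix)}$. The total drift is $O(N\delta^3+\delta^2)=O(\delta^2)$.

\smallskip
\noindent\emph{Step 2: simulating a step on the reduced map.}
A \emph{cycle of size $h$} is the map $x\mapsto x^+:=T^N(x-hF(x))$. Suppose $x$ is settled, $0<h\le r^{-4}$, and
\[
\sigma:=r+\norm{u}+h\norm{\Phi(u)}\le r^{2/5}.
\]
By~\eqref{eq:settled}, both $\norm{x}$ and $h\norm{F(x)}$ are $O(\sigma)$. Estimate~\eqref{eq:ravine} then gives $hQF(x)=h\Phi(u)+O(\sigma^2)$. By Step~1, the point $x^+$ is settled, every iterate of the cycle has norm $O(\sigma)$, and
\begin{equation}\label{eq:cycle}
u^+=u-h\Phi(u)+O(\sigma^2).
\end{equation}

\smallskip
\noindent\emph{Step 3: reducing the cubic variable.}
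Let $x$ be settled, with $\norm{z}\le4r$ and $\norm{y}\le s$, where $Kr^{3/2}\le s\le\sqrt r$ and $K\ge1$. Apply a cycle of size $h=\tau_0s^{-2}$. With $w:=s+r$, we have
\[
w^3/s^2=O(\sqrt r+K^{-2}),\qquad w^2/s=O(\sqrt r).
\]
Therefore~\eqref{eq:Y} and~\eqref{eq:Z} give, with constants independent of $K$,
\[
hY\Phi(u)=h\Psi_3(y)+O\bigl((\sqrt r+K^{-2})s\bigr),\qquad hZ\Phi(u)=O(w^5/s^2+sw)=O(w^2).
\]
In particular $\sigma=O(w)$, so Step~2 applies. Fix $K$ sufficiently large. For small $r$, Lemma~\ref{lem:aim}(a) and~\eqref{eq:cycle} yield
\[
\norm{y^+}\le(1-\kappa\tau_0/2)s,\qquad\norm{z^+-z}=O(s^2+r^2).
\]

A \emph{descent from $s_0$} applies these cycles with $s=(1-\kappa\tau_0/2)^is_0$, for $i=0,1,\dots$, as long as $s>Kr^{3/2}$. It consists of $O(\log(1/r))$ cycles. As long as $\norm{z}\le4r$, the total movement of $z$ is at most
\begin{equation}\label{eq:return}
C_2s_0^2+O(r^2\log(1/r))
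\end{equation}
for a constant $C_2\ge1$. Suppose the descent starts from a settled point with $\norm{y}\le s_0$ and $\norm{z}\le3r$, and that $C_2s_0^2\le r/2$. Then $\norm{z}\le4r$ persists by induction, and the descent ends at a settled point with $\norm{y}\le Kr^{3/2}$.

\smallskip
\noindent\emph{Step 4: reducing the quintic variable.}
Let $x$ be settled, with $\norm{y}\le Kr^{3/2}$ and $\norm{z}\le t$, where $r/4\le t\le2r$. Lemma~\ref{lem:split} gives
\[
Y\Phi(u)=O(r^{9/2}),\qquad Z\Phi(u)=\Psi_5(z)+O(r^{11/2}).
\]
Apply a cycle of size $h=\theta t^{-4}$, where $\theta\le\min\{\tau_0,4^{-4}\}$ and $r\le\theta^2$. Then $\sigma=O(\theta\sqrt r)$. By~\eqref{eq:cycle} and Lemma~\ref{lem:aim}(a), there is $C_3$, independent of $\theta$ and $r$, such that
\[
\norm{y^+}\le C_3\theta\sqrt r,\qquad\norm{z^+}\le(1-\kappa\theta)t+C_3\theta^2r .
\]
Follow this cycle with a descent from $s_0=C_3\theta\sqrt r$, whose hypotheses hold for small $\theta$. By~\eqref{eq:return}, we arrive at a settled point with $\norm{y}\le Kr^{3/2}$ and
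\[
\norm{z}\le(1-\kappa\theta)t+(C_3+C_2C_3^2)\theta^2r+O(r^2\log(1/r)).
\]
The gain and the cost of returning are both of order $r$, but the gain is linear in $\theta$ and the cost is quadratic. Fixing $\theta$ small and then taking $r$ small gives $\norm{z}\le(1-\kappa\theta/2)t$.

\smallskip
\noindent\emph{Step 5: the schedule.}
Starting anywhere in $\ball{r}$, apply $T^N$ and then a descent from $s_0=r$. The resulting point satisfies the hypotheses of Step~4 with $t=2r$. Repeat Step~4, replacing $t$ by $(1-\kappa\theta/2)t$ each time, until $t<r/4$. By~\eqref{eq:settled}, the final point lies in $\ball{r/2}$.

The number of repetitions is constant, so there are $O(N\log(1/r))=O(\log^2(1/r))$ steps. Their sizes do not depend on the initial point, and all iterates have norm $O(\sqrt r)$. Finally, concatenate the schedules for $r=2^{-j}\rho$, $j=0,1,\dots$. Schedule $j$ ends within $O((j+1)^3)$ steps in total, and its iterates have norm $O(2^{-j/2})$. This gives the stated rate.
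\end{proof}

\section{Proofs of the lower bounds}

Identify $\R^2$ with $\CC$. If $\ip{DF(x)\xi}{\xi}\ge\beta\norm{DF(x)\xi}^2$ for all $\xi$ and all $x$ in a convex set, then $F$ is $\beta$-cocoercive there, by integration along segments and Jensen's inequality. We will also use
\begin{equation}\label{eq:angle}
|1-h(\alpha+i\omega)|^2\ge\frac{\omega^2}{\alpha^2+\omega^2}\qquad(h,\alpha,\omega\in\R,\ \omega\ne0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
On $\CC^2$ define
\[
F(v,u):=(4+i)\bigl(v,\ \varphi(u)u\bigr),\qquad\varphi(u):=\frac{|u|^2}{1+|u|^2}.
\]
The Jacobian $H$ of $u\mapsto\varphi(u)u$ is symmetric, with eigenvalues in $[\varphi,3\varphi]$. Hence $\ip{(4+i)H\xi}{\xi}\ge\varphi|\xi|^2$ and $|(4+i)H\xi|^2\le153\,\varphi|\xi|^2$. Thus $F$ is cocoercive, and the cubic error bound is immediate.

Let $v_0$ and $u_0$ be nonzero. For real $h$, the number $|1-h(4+i)|$ is at least $|h|$ and at least $1/\sqrt{17}$, so it is at least $(1+|h|)/6$. Therefore
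\[
|v_{k+1}|\ge\tfrac16(1+|\eta_k|)|v_k|,\qquad|u_{k+1}|\ge\tfrac16|u_k|,\qquad|u_{k+1}-u_k|\le5|\eta_k||u_k|^3 .
\]
Suppose $\norm{x_n}\le\varepsilon\le1$. Consider an integer $j\ge1$ with $12^{-j}<|u_0|$ and $12^{-j-1}\ge\varepsilon$. Let $b$ be the first index with $|u_b|\le12^{-j-1}$, and let $a<b$ be the last earlier index with $|u_a|>12^{-j}$. Then $|u_{a+1}|>2\cdot12^{-j-1}$, and $|u_k|\in(12^{-j-1},12^{-j}]$ for $a<k<b$. It follows that
\[
\prod_{a<k<b}(1+|\eta_k|)\ge\sum_{a<k<b}|\eta_k|\ge\frac{12^{-j-1}}{5\cdot12^{-3j}}=\frac{12^{2j}}{60}.
\]
These sets of indices are disjoint for distinct $j$. Taking logarithms and summing gives $\sum_{k<n}\log(1+|\eta_k|)=\Omega(\log^2(1/\varepsilon))$. On the other hand,
\[
0\ge\log|v_n|\ge\log|v_0|+\sum_{k<n}\log(1+|\eta_k|)-n\log6 .
\]
Hence $n=\Omega(\log^2(1/\varepsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
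Write $q=2a-1$ with $a\ge3$. Constants below depend only on $a$.

\smallskip
\noindent\emph{Step 1: the map.}
On the unit ball of $\CC\times\R$ define
\[
F(y,z):=\Bigl(\bigl((4+i)|y|^2+iz^a+z^{2a}\bigr)y,\ \ a\,z^{2a-1}\Bigr).
\]
For a direction $e=(\xi,\zeta)$, differentiation gives
\[
\begin{aligned}
\ip{DF\,e}{e}&\ge(3|y|^2+z^{2a})|\xi|^2-3a|z|^{a-1}|y||\xi||\zeta|+a(2a-1)z^{2a-2}\zeta^2\\
&\ge(|y|^2+z^{2a})|\xi|^2+z^{2a-2}\zeta^2 .
\end{aligned}
\]
Here we bounded the cross term by $2|y|^2|\xi|^2+\frac98a^2z^{2a-2}\zeta^2$. Also
\[
\norm{DF\,e}^2=O\bigl((|y|^4+z^{2a})|\xi|^2+z^{2a-2}\zeta^2\bigr).
\]
So $F$ is $\beta$-cocoercive on $\ball{1}$ for some $\beta>0$. Extending the nonexpansive map $I-2\beta F$ extends $F$ to a $\beta$-cocoercive map on $\R^3$. The error bound follows from $\norm{F(y,z)}\ge\max\{4|y|^3,a|z|^q\}$.

\smallskip
\noindent\emph{Step 2: the cubic variable shrinks slowly.}
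Start at $(y_0,z_0)=(r^{a/2},r)$. Since $R\ge r$, inequality~\eqref{eq:tradeoff} is immediate if $n>r^{-2a}$, so assume $n\le r^{-2a}$. Let $m$ be the first index with $|z_m-r|>r/3$. We have $m\le n$ because $|z_n|\le0.55r$. For $k<m$,
\[
y_{k+1}=\bigl(1-\eta_k(\alpha_k+i\omega_k)\bigr)y_k,\qquad\alpha_k:=4|y_k|^2+z_k^{2a},\qquad\omega_k:=|y_k|^2+z_k^a .
\]
The ratio $\alpha_k/\omega_k$ is at most $5$, and it is also $O(|y_k|^2r^{-a}+r^a)$. By~\eqref{eq:angle}, the quantity $W_k:=|y_k|^{-4}$ is finite and satisfies
\[
W_{k+1}\le W_k\bigl(1+\alpha_k^2/\omega_k^2\bigr)^2\le\bigl(1+O(r^{2a})\bigr)W_k+O(r^{-2a}).
\]
Since $W_0=r^{-2a}$ and $n\le r^{-2a}$, we obtain $W_k=O(nr^{-2a})$. That is, $|y_k|=\Omega(n^{-1/4}r^{a/2})$ for all $k<m$.

\smallskip
\noindent\emph{Step 3: the radius limits the stepsize.}
For $k<m$, we have $2R\ge|y_{k+1}-y_k|\ge|\eta_k|z_k^a|y_k|$. Consequently,
\[
|z_{k+1}-z_k|=a|\eta_k|z_k^{2a-1}\le\frac{2aR\,z_k^{a-1}}{|y_k|}=O\bigl(R\,n^{1/4}r^{a/2-1}\bigr).
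\]
Summing over $k<m$ gives $r/3=O(R\,n^{5/4}r^{a/2-1})$. Since $2-a/2=(7-q)/4$, this is~\eqref{eq:tradeoff}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. \emph{Math. Program.}, 2025. doi:10.1007/s10107-025-02290-5.

\bibitem{BLT} J.~M. Borwein, G.~Li, and M.~K. Tam. Convergence rate analysis for averaged fixed point iterations in the presence of H\"older regularity. arXiv:1510.06823, 2015.

\bibitem{PR} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{International Conference on Machine Learning}, 2022.

\bibitem{BGBS} P.~Barros, V.~Guigues, R.~Behling, and L.-R. Santos. New operator designs for Halpern iterations with explicit rates under H\"older error bounds. arXiv:2601.14451, 2026.

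\bibitem{JR} U.~Jang and E.~K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.

\bibitem{DK} D.~W. Decker and C.~T. Kelley. Broyden's method for a class of problems having singular Jacobian at the root. \emph{SIAM J. Numer. Anal.}, 22, 1985.

\bibitem{LW} C.-p. Lee and S.~J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

\bibitem{HKS} Z.~Huang, L.~Khachiyan, and K.~Sikorski. Approximating fixed points of weakly contracting mappings. \emph{J. Complexity}, 15, 1999.

\bibitem{GFB} P.~Giselsson, M.~F\"alt, and S.~Boyd. Line search for averaged operator iteration. arXiv:1603.06772, 2016.

\bibitem{GT} I.~M. Gelfand and M.~L. Tsetlin. The principle of non-local search in automatic optimization systems. \emph{Dokl. Akad. Nauk SSSR}, 137:295--298, 1961.

\bibitem{GK} C.~W. Gear and I.~G. Kevrekidis. Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. \emph{SIAM J. Sci. Comput.}, 24, 2003.

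\bibitem{WMW} A.~C. Wilson, L.~Mackey, and A.~Wibisono. Accelerating rescaled gradient descent: fast optimization of smooth functions. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{KMSSVY} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In \emph{Conference on Learning Theory}, pages 2431--2540, 2022.

\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonom. i Mat. Metody}, 12:747--756, 1976.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\end{thebibliography}

\end{document}
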